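# THE CYCLE LENGTHS THAT DETERMINE RICCI CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph networks often receive degrees and edge cycle counts under the name of curvature. We determine when these counts measure the Ricci curvature of an underlying manifold. On an unweighted random geometric graph, each cycle length responds to a different mixture of edge length, Ricci curvature, sampling density, and extrinsic bending. We compute the mixture and show that one round of message passing separates its parts. The resulting network receives no coordinates, distances, or density. It recovers Ricci curvature, in units of the connection radius, in the direction of nearly every edge. In dimension at least three, the required cycle order is exactly **four** for uniform samples joined by geodesic distance. It is **five** if the density is unknown or points are joined by ambient distance, and **six** if both hold. No smooth network of any fixed depth succeeds with shorter cycles, and our sample-size condition is optimal for such networks up to a logarithm.

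## 1 INTRODUCTION

Forman curvature and its augmentations describe an edge through its endpoint degrees and the short cycles containing it (Forman, 2003; Fesser & Weber, 2024). The *curvature profile* of Anonymous (2026) keeps these counts separate. At order $R$ it records

$$\big(4-\deg u-\deg v,\ C_3(uv),\dots,C_R(uv)\big),$$

where $C_r(uv)$ is the number of simple $r$-cycles through $uv$. That work proves that each additional length distinguishes more graphs, and its implementation stops at $R=6$. It also gives two edges with equal profiles and Ollivier curvatures of opposite sign. This leaves open whether a profile measures curvature at all, and how many lengths it needs to do so.

We answer both questions for graphs sampled from a manifold, where the correct curvature is defined. At connection radius $\varepsilon$, curvature changes a count by a relative amount of order $\varepsilon^2$. The unknown length of the edge changes it at order one. Density variation and the bending of an embedded manifold act at the same order as curvature. An estimator must cancel all three effects.

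**Main contributions.**

- **What a cycle count measures.** We give the second-order expansion of $C_r(uv)$ for every length and dimension. It involves the Riemann tensor only through Ricci curvature.
- **Recovery from the profile.** An explicit one-layer network recovers directional Ricci curvature, with a rate that is uniform over nearly all edges. Order six suffices for a Euclidean point cloud with unknown density.
- **What propagation cannot replace.** We prove matching lower bounds on the cycle order in four sampling models, at every fixed depth. Depth also cannot improve the order of the sampling error.

### 1.1 RELATED WORK

**Continuum limits of graph curvature.** Van der Hoorn et al. (2023) prove convergence of Ollivier curvature for uniform samples. They use manifold distances as edge weights or, on surfaces, hop distances over many hops. They also suggest studying the same question for Forman curvature. García Trillos & Weber (2023) obtain rates from distance estimates that must be more accurate than ambient distance. Hickok & Blumberg (2025) derive scalar curvature from Ollivier curvature on distance-weighted graphs. At the scale of one edge in dimension $d$, the result of van der Hoorn et al. requires $\varepsilon\gg n^{-1/(3d)}$, up to logarithms. Ours requires $\varepsilon\gg n^{-1/(d+4)}$ and uses no distances.

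**Curvature from counts.** Volume expansions for small balls are classical (Gray & Vanhecke, 1979). Hayashi et al. (2026) show that global path and triangle counts identify an integral that mixes scalar curvature with the density gradient. The closest idea to ours is due to Roy et al. (2013). They solve for curvature from the numbers of chains of several lengths in a uniformly sampled Lorentzian causal diamond. We follow their strategy of one equation per length. To our knowledge, the Riemannian cycle expansion, the separation of density and embedding effects, and the lower bounds are new.

## 2 WARM-UP: WHAT ONE CYCLE COUNT MEASURES

**From a manifold to a graph.** Let $M$ be a closed smooth Riemannian manifold of dimension $d\ge2$, with scalar curvature $S$. Draw $X_1,\dots,X_n$ independently from a smooth density $\rho=\exp\varphi$. The *geodesic graph* joins points at geodesic distance at most $\varepsilon$. If $M$ is isometrically embedded in a Euclidean space, the *chordal graph* uses ambient distance instead.

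An oriented edge has a geodesic midpoint $m$, a unit direction $e\in T_mM$, and a geodesic length $\varepsilon t$. Tensors are evaluated at $m$. Sampling errors have size

$$\delta=\sqrt{\log n/(n\varepsilon^d)}.$$

**From a cycle to a conditioned walk.** A cycle of length $k+1$ through an edge is a $k$-step path between its endpoints. Let $B\subset\mathbb R^d$ be the unit ball, $\omega$ its volume, and $f_k=1_B^{*k}$. We identify radial functions of $z$ with functions of $t=|z|$. Take $w_1,\dots,w_k$ independent and uniform in $B$, and condition on $\sum_i w_i=z$. By rotation invariance,

$$\Gamma_k(z):=\sum_{i\ne j}\mathbb E[w_iw_j^{\top}]=\alpha_k(t)I+\beta_k(t)zz^{\top}.$$

**Proposition 1** (Cycle expansion; informal). *In the geodesic graph, for $0<t<1$,*

$$\begin{aligned}\log C_r(uv)={}&\log f_{r-1}(t)+(r-2)\log\!\Big(n\varepsilon^d\sqrt{\rho(X_u)\rho(X_v)}\Big)+\tfrac{r(r-2)}{24}\big(\varphi(X_v)-\varphi(X_u)\big)^2\\&+\frac{\varepsilon^2}{12}\Big\langle\Gamma_{r-1}(te),\ \mathrm{Ric}-r\nabla^2\varphi-\tbinom r2\,d\varphi\otimes d\varphi\Big\rangle+O(\varepsilon^4+\delta).\end{aligned}$$

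Appendix A gives the exact statement, including chordal graphs. A single count cannot distinguish a change in $\mathrm{Ric}(e,e)$ from a change of order $\varepsilon^2$ in $t$. Several counts can, if their responses are linearly independent.

## 3 PROFILE NETWORKS

**Structural input.** We remove the overall density scale by normalizing with degrees, as in diffusion maps (Coifman & Lafon, 2006):

$$a_{uv}=\log\frac{\deg v}{\deg u},\qquad Y_k(uv)=\log\frac{1+C_{k+1}(uv)}{(\deg u\,\deg v)^{(k-1)/2}},\quad 2\le k\le R-1.$$

**Message passing.** A *profile network* of order $R$ and depth $L$ starts from $h_u^0=0$ and computes

$$h_u^{j+1}=\frac1{\deg u}\sum_{v\sim u}\psi_j\big(h_u^j,h_v^j,a_{uv},Y(uv)\big),\qquad \Phi(uv)=\psi_L\big(h_u^L,h_v^L,a_{uv},Y(uv)\big).$$

The $\psi_j$ are arbitrary smooth maps of finite width. They may depend on $d$, but not on $n$, $\varepsilon$, $M$, or $\rho$. A weighted mean is a ratio of two means, so the class includes walks with smooth positive conductances and polynomial filters of those walks.

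## 4 WHAT THE NETWORKS CAN RECOVER

We consider four models and assign each an order $R_*$. An *instance* of a model is a manifold, with an embedding if needed, and a permitted density.

| $R_*$ | Uniform density | Arbitrary density |
|---|---|---|
| Geodesic graph | 4 | 5 |
| Chordal graph | 5 | 6 |

**One layer suffices.** Rescaling $M$ and $\varepsilon$ together leaves the graph unchanged, so the appropriate target is $\varepsilon^2\mathrm{Ric}$.

**Theorem 2** (Recovery). *Fix $d\ge2$ and a model. There is a set $Z\subset(0,1)$, with no accumulation point in $(0,1)$, such that every compact $J\subset(0,1)\setminus Z$ admits a network of order $R_*$ and depth one with the following property. For every instance there is a constant $C$ such that, once $\varepsilon$ and $\delta$ are small enough, with probability at least $1-1/n$,*

$$\big|\Phi(uv)-\varepsilon^2\mathrm{Ric}(e,e)\big|\le C(\varepsilon^4+\delta)\qquad\text{for every edge with }t\in J.$$

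*The network also recovers $\varepsilon^2S$ and $\varepsilon^2\nabla^2\varphi(e,e)$ to this accuracy.*

Thus $\varepsilon^{-2}\Phi\to\mathrm{Ric}(e,e)$ when $\varepsilon\to0$ and $n\varepsilon^{d+4}/\log n\to\infty$. We can choose $J$ to cover all but an arbitrarily small fraction of the edges. The Bakry–Émery curvature $(\mathrm{Ric}-\nabla^2\varphi)(e,e)$ is recovered too.

**Shorter cycles do not suffice.** For lower bounds we use a weak notion of success. A network *recovers Ricci curvature on an open interval* $J\subset(0,1)$ if every instance admits a sequence $\varepsilon\to0$, with $\delta=o(\varepsilon^2)$, along which the following holds. For each $c>0$, the fraction of oriented edges that have $t\in J$ and $|\varepsilon^{-2}\Phi-\mathrm{Ric}(e,e)|>c$ tends to zero in probability.

**Theorem 3** (Exact cycle order). *Let $d\ge3$.*

1. *In each model, no network of order less than $R_*$ recovers Ricci curvature on any interval, whatever its depth.*
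2. *For geodesic graphs with arbitrary density, no network of order five and depth zero does so.*

The second statement is a continuum counterpart of Proposition 1 of Anonymous (2026), in which neighboring edges supply information that one profile lacks.

**Depth does not remove the noise.**

**Theorem 4** (Sample size). *Let $d\ge3$, and let a network of any order and depth recover Ricci curvature on $J$. Fix an instance and $(m,e,t)$ with $t\in J$, and insert the two corresponding endpoints into the sample. If $\varepsilon,\delta\to0$, there are constants $c_n$ such that $\sqrt{n\varepsilon^d}\,(\Phi-c_n)$, evaluated on this edge, converges to a nondegenerate Gaussian. Hence $\varepsilon^{-2}\Phi\to\mathrm{Ric}(e,e)$ in probability requires $n\varepsilon^{d+4}\to\infty$.*

**Scope of the theory.** The lower bounds concern fixed smooth networks and are not information-theoretic. Discontinuous maps could use random fluctuations as vertex identifiers, and methods that read growing neighborhoods can work on sparser graphs. We assume the dimension is known and make no claim about training.

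## 5 DISCUSSION

Curvature profiles measure Ricci curvature because they keep cycle lengths separate. The target takes one length. Each of edge length, density, and embedding takes one more. Triangles and quadrilaterals, the usual augmentations of Forman curvature, therefore suffice only in the simplest model. Order six, the largest implemented by Anonymous (2026), is exactly what a general point cloud requires. Nearest-neighbor graphs and manifolds with boundary remain open.

## A PROOF OF THE CYCLE EXPANSION

Write $x\sim x'$ when the connection rule joins two points of $M$. Define

$$V(x)=\varepsilon^{-d}\!\int_{x'\sim x}\!\rho,\qquad K_k(x,x')=\varepsilon^{-d(k-1)}\!\int 1\{x\sim x_1\sim\dots\sim x_{k-1}\sim x'\}\prod_j\rho(x_j)\,dx_j.$$

In the chordal case put $A(w)=|\mathrm{II}(w,w)|^2$, where $\mathrm{II}$ is the second fundamental form. In the geodesic case put $A=0$. On the unit sphere, with surface measure $\sigma$, decompose $A=A_0+A_2+A_4$ into spherical harmonics. The Funk–Hecke formula gives functions $g_k$ such that every harmonic $A_4$ of degree four satisfies

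$$k\big((A_4\sigma)*f_{k-1}\big)(te)=g_k(t)A_4(e).$$

Set $T_r=\mathrm{Ric}-r\nabla^2\varphi-\binom r2d\varphi\otimes d\varphi$ and $\tau=t-\varepsilon^2t(A_0+A_2(e))/24$.

**Exact statement of Proposition 1.** *For $k\ge2$, uniformly over pairs $x,x'$ with $t$ in a compact subset of $(0,1)$,*

$$\begin{aligned}\log K_k={}&\log f_k(\tau)+(k-1)\Big[\frac{\varphi(x)+\varphi(x')}2+\frac{\varepsilon^2dA_0}{24}\Big]+\frac{k^2-1}{24}\big(\varphi(x')-\varphi(x)\big)^2\\&+\frac{\varepsilon^2}{12}\langle\Gamma_k(te),T_{k+1}\rangle+\frac{\varepsilon^2g_k(t)}{24f_k(t)}A_4(e)+O(\varepsilon^4).\end{aligned}\tag{1}$$

*The formula also holds for $k=3$ and $x=x'$.* Lemma 6 transfers it to the counts.

*Proof.* We show that $K_k$ is smooth in $\varepsilon$ and then compute its second-order coefficient.

**Smoothness.** Use coordinates $y\mapsto\exp(\varepsilon y)$ based at $x$ or at $m$. The path has positions $y_0,\dots,y_k$ and steps $w_i=y_i-y_{i-1}$ with sum $z$, where $|z|=t$. Let $\mathrm{Rm}$ be the Riemann tensor, with $\sum_c\mathrm{Rm}(y,e_c,e_c,y)=\mathrm{Ric}(y,y)$. The standard normal-coordinate expansions give the volume density $1-\varepsilon^2\mathrm{Ric}(y,y)/6+O(\varepsilon^3)$ and the constraints

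$$|w_i|^2-\varepsilon^2\Big[\tfrac13\mathrm{Rm}(y_{i-1},w_i,w_i,y_{i-1})+\tfrac1{12}A(w_i)\Big]+O(\varepsilon^3)\le1.$$

All these functions are smooth through $\varepsilon=0$.

At $\varepsilon=0$, consider a linear relation with coefficients $\lambda_i$ among the gradients of the active constraints, taking $\lambda_i=0$ for the others. It reads $\lambda_1w_1=\dots=\lambda_kw_k$. A nontrivial relation forces all steps to be unit vectors on one line, so $t$ is an integer with the parity of $k$. Our hypotheses exclude this.

The active constraints can therefore be completed to local coordinates. A partition of unity writes $K_k$ as a sum of integrals of smooth functions over fixed orthants. Hence $K_k$ is smooth in all parameters, and the constraints contribute to its $\varepsilon^2$ coefficient through one boundary integral each. In the $i$th integral, $1_B(w_i)$ is replaced by

$$\Big[\tfrac16\mathrm{Rm}(y_{i-1},w_i,w_i,y_{i-1})+\tfrac1{24}A(w_i)\Big]\sigma(dw_i).$$

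**Three identities.** Put $q(w)=\frac12(1-|w|^2)_+$, so that $\nabla q=-w1_B$. Let $G_k=k\,q*f_{k-1}$ and $Q_k=k(k-1)\,q*q*f_{k-2}$, with $f_0$ the unit mass at zero. As distributions,

$$\nabla^2q=ww^{\top}\sigma-I\,1_B,\qquad \nabla G_k=-zf_k,\qquad \nabla^2Q_k=f_k\Gamma_k.\tag{2}$$

The convolution identities derived below hold pointwise at the permitted $z$ by continuity.

**Curvature terms.** Base the coordinates at $x$, so $y_0=0$. By (2),

$$\mathrm{Rm}(y,w,w,y)\,\sigma=\mathrm{Rm}(y,\partial,\partial,y)\,q+\mathrm{Ric}(y,y)1_B.$$

Summed over the constraints, the last term cancels the volume corrections at $y_1,\dots,y_{k-1}$. What remains is

$$\frac16\sum_{j=1}^{k-1}\mathrm{Rm}_{acc'b}\,\partial_c\partial_{c'}\big[(y_ay_bf_j)*q*f_{k-1-j}\big](z),$$

with repeated tensor indices summed. Now $y_ay_bf_j=I_{ab}G_j-\partial_b(y_aG_j)$. The second part contributes nothing, because $\mathrm{Rm}$ is antisymmetric in $c',b$. The first part gives

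$$\frac16\sum_{j=1}^{k-1}j\,\mathrm{Ric}(\partial,\partial)(q*q*f_{k-2})=\frac{f_k}{12}\langle\Gamma_k,\mathrm{Ric}\rangle.$$

**Density terms.** Let $U=\sum_i(\frac{k+1}2-i)w_i$. Taylor expansion gives

$$\sum_{j=1}^{k-1}\Big[\varphi(x_j)-\frac{\varphi(x)+\varphi(x')}2\Big]=\varepsilon\nabla\varphi\cdot U+\frac{\varepsilon^2}2\Big\langle\nabla^2\varphi,\sum_{j=1}^{k-1}y_jy_j^{\top}-\frac{k-1}2zz^{\top}\Big\rangle+O(\varepsilon^3).$$

The conditioned steps are exchangeable. Thus $\mathbb EU=0$, $\mathbb Ew_iw_i^{\top}=(zz^{\top}-\Gamma_k)/k$, and $\mathbb Ew_iw_j^{\top}=\Gamma_k/(k(k-1))$ for $i\ne j$. Summing these moments gives

$$\mathbb E\sum_{j=1}^{k-1}y_jy_j^{\top}-\frac{k-1}2zz^{\top}=-\frac{k+1}6\Gamma_k,\qquad \mathbb EUU^{\top}=\frac{k^2-1}{12}zz^{\top}-\frac{k(k+1)}{12}\Gamma_k.$$

Exponentiating and averaging produces the terms of (1) that involve $\varphi$.

**Embedding terms.** These equal $\frac k{24}(A\sigma)*f_{k-1}$. Differentiating $f_k$ with respect to the radius of $B$ gives $k\sigma*f_{k-1}=d(k-1)f_k-tf_k'$. Since $A_2$ is a traceless quadratic form, (2) gives

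$$k(A_2\sigma)*f_{k-1}=A_2(\partial)G_k=-tf_k'A_2(e).$$

These two terms replace $t$ by $\tau$ and supply the $A_0$ term in (1). The $A_4$ term is the definition of $g_k$.

**Remainder.** We have proved (1) up to $O(\varepsilon^3)$, which also absorbs moving the tensors from $x$ to $m$. In coordinates based at $m$, changing the sign of $\varepsilon$ exchanges the endpoints. Both sides of (1) are therefore smooth and even in $\varepsilon$, so the remainder is $O(\varepsilon^4)$. □

**Population inputs.** The same argument with one constraint gives

$$\log V=\log\omega+\varphi+\frac{3s_2+3s_3-s_1}{6(d+2)}+\frac{\varepsilon^2dA_0}{24}+O(\varepsilon^4),\qquad s=\varepsilon^2\big(S,\Delta\varphi,|\nabla\varphi|^2\big).$$

Define $\bar a=\log(V(x')/V(x))$ and $\bar Y_k=\log K_k-\frac{k-1}2\log(V(x)V(x'))$. Then $\bar a=\varphi(x')-\varphi(x)+O(\varepsilon^3)$. With $F_k=\log(f_k/\omega^{k-1})$, equation (1) becomes

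$$\bar Y_k=F_k(\tau)+\frac{t^2\beta_k}{12}\big(\kappa-(k+1)\eta\big)+\frac{g_k}{f_k}\zeta+\Lambda_k(t;\bar a^2,s)+O(\varepsilon^4).\tag{3}$$

Here $\kappa=\varepsilon^2\mathrm{Ric}(e,e)$, $\eta=\varepsilon^2\nabla^2\varphi(e,e)$, $\zeta=\varepsilon^2A_4(e)/24$, and

$$\Lambda_k=\frac{k^2-1-k(k+1)\beta_k}{24}\,\bar a^2+\frac{\alpha_k}{12}\Big(s_1-(k+1)s_2-\tbinom{k+1}2s_3\Big)+\frac{(k-1)(s_1-3s_2-3s_3)}{6(d+2)}.$$

We also need a weaker bound that is uniform over *all* adjacent pairs:

$$\bar Y_k=F_k(t)+O(\varepsilon^2).\tag{4}$$

Each constraint lies between $|w_i|\le1-C\varepsilon^2$ and $|w_i|\le1+C\varepsilon^2$. The domain thus differs from the flat one by a set of volume $O(\varepsilon^2)$. On the flat domain the linear density term integrates to zero, and $f_k$ is bounded below on $[0,3/2]$. This proves (4).

## B INDEPENDENCE OF THE CYCLE LENGTHS

Let $W(t)$ have rows

$$W_k(t)=\Big(F_k',\ \ \frac{t^2\beta_k}{12},\ \ -\frac{(k+1)t^2\beta_k}{12},\ \ \frac{g_k}{f_k}\Big),\qquad k=2,3,\dots$$

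We call its columns the length, Ricci, density, and embedding columns. Delete the density column in uniform models and the embedding column in geodesic models. This leaves $R_*-2$ columns.

**Lemma 5.** *Outside a set $Z$ with no accumulation point in $(0,1)$, both of the following are invertible:*

1. *the first $R_*-2$ rows of $W(t)$;*
2. *the first $R_*-3$ rows of $W(t)$ with the Ricci column deleted.*

*Proof.* We show that the determinants are analytic and do not vanish for small $t$.

**Analyticity.** For compactly supported distributions, $(z,\xi)$ lies in the analytic wave front set of a convolution only if $z=\sum_i w_i$ with $(w_i,\xi)$ in that of the $i$th factor (Hörmander, 1990, §8.5). For $1_B$, $q$, and $A_4\sigma$, this requires $w_i=\pm\xi/|\xi|$. Their convolutions are therefore analytic wherever $|z|$ is not an integer. So $W$ is analytic on $(0,1)$.

**A differential equation.** Put $D=t^{-1}d/dt$, $p_k=-Df_k$, and $b_k=f_k\beta_k$. By (2), $b_k=D^2Q_k$ and $DG_k=-f_k$. Since $\operatorname{tr}\Gamma_k=t^2-k\,\mathbb E|w_1|^2$ and $|w|^21_B=1_B-2q$,

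$$\Delta Q_k=(t^2-k)f_k+2G_k.$$

Applying $D$ gives $tb_k'+(d+2)b_k=(k-t^2)p_k$. Because $\Gamma_k$ is bounded, $t^{d+2}b_k\to0$ as $t\to0$. Hence

$$b_k(t)=\int_0^1x^{d+1}(k-t^2x^2)\,p_k(tx)\,dx.\tag{5}$$

The uniform distribution on the unit sphere of $\mathbb R^{d+2}$ projects to the uniform distribution on $B$. Let $P_k$ be the radial density of a sum of $k$ independent such unit vectors. Then $f_k(t)=2\pi\omega^k\int_t^\infty P_k(r)r\,dr$, so $p_k=2\pi\omega^kP_k$. In particular $p_k,b_k>0$ on $(0,1)$. After rescaling rows and columns, the rows of $W$ become

$$(\ell_k,\ 1,\ k+1,\ u_k),\qquad \ell_k=p_k/b_k,\quad u_k=g_k/(t^2b_k).$$

**The triangle row.** We have $P_2(t)\propto t^{-1}(4-t^2)_+^{(d-1)/2}$, and (5) integrates to

$$\ell_2(t)=\frac{2(d+1)}{4-t^2}.$$

Thus $tb_2$ has a positive limit at zero. Also $g_2(t)A_4(e)=2\int_{w\cdot e\ge t/2}A_4\,d\sigma$. This vanishes at $t=0$, and its derivative there is minus the integral of $A_4$ over the equator. The equatorial mean is $3A_4(e)/(d^2-1)$. Hence $g_2'(0)\ne0$, and $u_2$ has a limit $u\ne0$.

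**The longer rows.** The density $P_3$ is a spherical mean of $P_2$ and is smooth near zero. Since $P_2\in L^2$, both $P_4=P_2*P_2$ and its spherical mean $P_5$ are continuous. All three are positive at zero. By (5), $b_k$ has a positive limit and $\ell_k\to(d+2)/k$ for $k=3,4,5$.

For these $k$, the function $(A_4\sigma)*f_{k-1}$ is $C^2$ near zero. For $k=3$ this holds because $f_2$ is smooth near the unit sphere. For $k\ge4$ its Fourier transform is $O(|\xi|^{-2d-1})$, since those of $A_4\sigma$ and $1_B$ decay with exponents $(d-1)/2$ and $(d+1)/2$. Its quadratic Taylor polynomial is orthogonal to $A_4$ on every centered sphere. Therefore $g_k=o(t^2)$ and $u_k\to0$.

**The determinants.** Up to sign, their limits at $t=0$ are as follows.

| Model | Determinant 1 | Determinant 2 |
|---|---|---|
| Geodesic, uniform | $\ell_2-\ell_3=\frac{d-1}6$ | $\ell_2=\frac{d+1}2$ |
| Geodesic, arbitrary | $\ell_2-2\ell_3+\ell_4=\frac{d-4}{12}$ | $4\ell_2-3\ell_3=d$ |
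| Chordal, uniform | $u(\ell_3-\ell_4)=\frac{u(d+2)}{12}$ | $u\ell_3=\frac{u(d+2)}3$ |
| Chordal, arbitrary | $u(\ell_3-2\ell_4+\ell_5)=\frac{u(d+2)}{30}$ | $u(5\ell_3-4\ell_4)=\frac{2u(d+2)}3$ |

Only one entry can vanish, and only when $d=4$.

**Dimension four.** Here $P_2\propto t^{-1}(4-t^2)_+^{3/2}$ lies in $H^1(\mathbb R^6)$, so $P_4$ is $C^2$. For $k=3,4$ write $P_k(t)=P_k(0)(1-\mu_kt^2/12+o(t^2))$. Then

$$\mu_3=-\frac{\Delta P_2(1)}{P_2(1)}=\frac{20}3,\qquad \mu_4=\frac{\|\nabla P_2\|_2^2}{\|P_2\|_2^2}=\frac{\int_0^2r(4-r^2)(4+2r^2)^2dr}{\int_0^2r^3(4-r^2)^3dr}=\frac{15}2.$$

Equation (5) gives $1/\ell_k=k/6+(k\mu_k/288-1/8)t^2+o(t^2)$. Up to $o(t^2)$,

$$\ell_2=\tfrac52+\tfrac58t^2,\qquad \ell_3=2+\tfrac29t^2,\qquad \ell_4=\tfrac32+\tfrac3{64}t^2.$$

So $\ell_2-2\ell_3+\ell_4=\frac{131}{576}t^2+o(t^2)$, which is nonzero for small $t>0$. □

## C PROOF OF RECOVERY

The *population network* uses the inputs $\bar a,\bar Y$ and replaces each neighbor mean by the $\rho$-weighted mean over $x'\sim x$. Write $\bar h^j$ and $\bar\Phi$ for its states and output.

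**Lemma 6** (Sampling). *Fix a network and an instance. For small $\varepsilon$ and $\delta$, with probability at least $1-1/n$, all vertices and edges satisfy*

$$\deg u=n\varepsilon^dV(X_u)(1+O(\delta)),\qquad C_{k+1}(uv)=(n\varepsilon^d)^{k-1}K_k(X_u,X_v)(1+O(\delta)),$$

*and all inputs, states, and outputs are within $O(\delta)$ of their population values.*

*Proof.* Condition on adjacent points $X_u,X_v$. All counted paths lie in a ball of radius $2R\varepsilon$. By Chernoff's bound, the number $n'$ of other points in this ball equals its mean times $1+O(\delta)$, except with probability $n^{-4}$.

Given $n'$, divide the count by the number of ordered $(k-1)$-tuples of distinct points. The result is a U-statistic with kernel in $[0,1]$, and its mean is bounded below by (4). It deviates from its mean by more than $c$ with probability at most $2\exp(-2\lfloor n'/(k-1)\rfloor c^2)$ (Hoeffding, 1963). Take $c$ to be a large multiple of $\delta$ and apply a union bound. Degrees are treated in the same way.

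Population inputs and states stay in fixed compact sets, near which the maps $\psi_j$ are Lipschitz. Inductively, replacing the arguments of $\psi_j$ by their population values costs $O(\delta)$. Given $X_u$ and its degree, the remaining average is over independent bounded terms. Hoeffding's inequality bounds its error by $O(\delta)$ as well. □

*Proof of Theorem 2.* We estimate $s$ at the vertices and then solve (3) on each edge.

**The vertex step.** The single layer averages the message $\big(a,\ a^2,\ \exp(Y_2+a/2)\big)$. The first two population means are smooth and even in $\varepsilon$. Taylor expansion on $B$ gives their values as

$$\frac{s_2/2+s_3}{d+2}+O(\varepsilon^4)\qquad\text{and}\qquad\frac{s_3}{d+2}+O(\varepsilon^4).$$

These determine $s_2$ and $s_3$. The third mean is $K_3(x,x)/V(x)^2$. By (1), its logarithm is $F_3(0)+\Lambda_3(0;0,s)+O(\varepsilon^4)$.

When $k=3$ and $z=0$, the step $w_1$ has density proportional to the decreasing function $f_2$ on $B$. Hence $\alpha_3(0)=-3\mathbb E|w_1|^2/d\ge-3/(d+2)$. The coefficient of $s_1$ in $\Lambda_3(0;0,s)$ is therefore at least $1/(12(d+2))$, and we can solve for $s_1$.

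By Lemma 6, this estimates $s$ at each vertex within $O(\varepsilon^4+\delta)$. The average $\hat s$ of the two endpoint estimates has the same accuracy at the midpoint.

**The edge step.** Since $F_2'<0$, we can set $\hat t=F_2^{-1}(Y_2)$. Both $\hat t-t$ and $\hat t-\tau$ are $O(\varepsilon^2+\delta)$. Expanding (3) at $\hat t$ gives

$$Y_k-F_k(\hat t)-\Lambda_k(\hat t;a^2,\hat s)=W_k(\hat t)\cdot(\tau-\hat t,\ \kappa,\ \eta,\ \zeta)+O(\varepsilon^4+\delta),\qquad 2\le k\le R_*-1.$$

The left side is available to the readout, and the unknowns belonging to deleted columns are zero. By Lemma 5, the system has a uniformly bounded inverse near $J$. Solving it yields $\kappa$ and $\eta$ within $O(\varepsilon^4+\delta)$, while $\hat s_1$ estimates $\varepsilon^2S$. These operations are smooth near the compact set of limiting arguments, and a cutoff extends them to a global smooth readout. □

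## D PROOFS OF THE LOWER BOUNDS

### D.1 CYCLE ORDER

**Lemma 7** (Vertex states). *Uniformly on $M$, we have $\bar h^j(x)=h_0^j+\varepsilon^2h_2^j(x)+o(\varepsilon^2)$. The function $h_2^j$ is continuous, and the constant $h_0^j$ depends only on the network and $d$.*

*Proof.* Induct on $j$, and write a neighbor as $\exp_x(\varepsilon z)$. The neighborhood is $B$ together with a shell of thickness $\varepsilon^2A/24+O(\varepsilon^3)$. By (4), the shell contributes $\varepsilon^2$ times a continuous function of $x$, up to $o(\varepsilon^2)$.

On $B$, expand $\psi_j$ at $(h_0^j,h_0^j,0,F(|z|))$, and expand the density and volume factors. Each term of order $\varepsilon$ is a radial function times $\nabla\varphi\cdot z$, so it integrates to zero. The quantity $\varepsilon^{-2}(\bar Y-F(|z|))$ is bounded by (4). By (3), it converges to a continuous limit, uniformly in $x$ and locally uniformly on $0<|z|<1$. Integrating and dividing by the mass of the neighborhood proves the claim. □

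*Proof of Theorem 3.* We show that recovery imposes linear conditions on the derivative of the readout.

**Expansion of the output.** Lemma 7 and (3) give

$$\bar\Phi=\Phi_0(t)+\varepsilon\Phi_1(m,e,t)+\varepsilon^2\Phi_2(m,e,t)+o(\varepsilon^2),$$

locally uniformly in $t$, with continuous coefficients. Here $\Phi_0(t)=\psi_L(h_0^L,h_0^L,0,F(t))$. Let $\pi(t)$ be the gradient of $\psi_L$ in $Y$ at this argument. It does not depend on the instance. Whenever $e\perp\nabla\varphi(m)$, we have $\bar a=O(\varepsilon^3)$, and so

$$\Phi_2=c(m,t)+\sum_k\pi_k(t)\,W_k(t)\cdot\Big(-\frac{t(A_0+A_2(e))}{24},\ \mathrm{Ric}(e,e),\ \nabla^2\varphi(e,e),\ \frac{A_4(e)}{24}\Big).\tag{6}$$

The term $c(m,t)$ collects the vertex states and the $\Lambda_k$. It does not depend on $e$.

Suppose the network recovers Ricci curvature on $J$. By Hoeffding's inequality, each nonempty open set of triples $(m,e,t)$ contains a fraction of the edges bounded away from zero, with probability tending to one. Lemma 6 and continuity then force $\Phi_0=0$, $\Phi_1=0$, and $\Phi_2=\mathrm{Ric}(e,e)$ for all $t\in J$.

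**Four tests.** We compare different directions $e$ at one point in (6).

- Differentiating $\Phi_0=0$ shows that $\pi$ annihilates the length column.
- In chordal models, take the uniform flat torus $(\mathbb S^1)^d\subset\mathbb R^{2d}$. Here $A(w)=\sum_iw_i^4$, so $A_4$ is nonconstant. Thus $\pi$ annihilates the embedding column.
- If the density is arbitrary, take the same torus with $\varphi=\cos\theta_1+\text{const}$. At $\theta_1=0$, the gradient vanishes and $\nabla^2\varphi(e,e)=-e_1^2$. Thus $\pi$ annihilates the density column.
- On the uniform product $\mathbb S^2\times(\mathbb S^1)^{d-2}$, the value $\mathrm{Ric}(e,e)$ depends on $e$ because $d\ge3$.

The last test gives

$$\pi(t)\ne0\qquad\text{for every }t\in J.\tag{7}$$

If $R<R_*$, then $\pi$ is supported on the first $R_*-3$ rows. The first three tests and Lemma 5 give $\pi=0$ on $J\setminus Z$. This contradicts (7) and proves part 1.

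**Depth zero.** Without vertex states, $c(m,t)=\sum_k\pi_k\Lambda_k\big(t;0,(S,\Delta\varphi,|\nabla\varphi|^2)\big)$. Let $\nu_1,\nu_2,\nu_3$ be the coefficient vectors of $s_1,s_2,s_3$ in $(\Lambda_k)_k$. On the torus, take an arbitrary $\varphi(\theta_1)$ and the direction $\partial_{\theta_2}$. This shows that $\pi$ annihilates $\nu_2$ and $\nu_3$. A flat direction in $\mathbb S^2\times(\mathbb S^1)^{d-2}$ shows that it annihilates $\nu_1$. Now

$$(3\nu_1+\nu_2)_k=-\frac{(k-2)\alpha_k}{12},\qquad(\nu_2-\nu_3)_k=\frac{(k+1)(k-2)\alpha_k}{24}.$$

For a unit vector $e'\perp z$, we have $\alpha_k=-k\,\mathbb E(w_1\cdot e')^2<0$. The two displayed vectors therefore vanish at $k=2$ and are independent on $k=3,4$. At order five this forces $\pi_3=\pi_4=0$. The length column then forces $\pi_2=0$, contradicting (7). □

### D.2 SAMPLE SIZE

*Proof of Theorem 4.* We linearize the output in the sample and show that the linear term cannot vanish.

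**Linearization.** Put $N=n\varepsilon^d$. Consider statistics rooted at a vertex or an edge, allowing a bounded number of inserted vertices. Call such a statistic *regular* if, uniformly in the inserted points,

$$T=\bar T+\frac1N\sum_i\big(\gamma(X_i)-\mathbb E\gamma(X_i)\big)+O_{L^p}(N^{-1})\qquad\text{for every finite }p.$$

Here $\bar T$ and the *response* $\gamma$ are deterministic and bounded, and $\gamma$ is supported within $O(\varepsilon)$ of the root.

In the Hoeffding decomposition of $N^{1-k}C_{k+1}$, the component of order $j$ has $L^p$ norm $O(N^{-j/2})$. To see this, expand an even moment. A term survives only if each sample index occurs at least twice, and each distinct index contributes a factor $O(N)$. Thus normalized degrees and counts are regular. For the edge $xx'$, the count has response

$$\gamma(y)=\sum_{j=1}^{k-1}K_j(x,y)K_{k-j}(y,x'),$$

where $K_1$ is the adjacency indicator.

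By Lemma 6, we may cut off the network's maps, logarithms, and quotients outside compact sets. This changes the output with probability tending to zero. Taylor's formula shows that the modified maps preserve regularity.

Neighbor sums $N^{-1}\sum_{v\sim x}T(x,X_v)$ preserve it too. The deterministic part gives a linear statistic. The linear part gives a second-order U-statistic, to which the preceding moment bound applies. Hölder's inequality controls the sum of the remainders.

Hence $\Phi$ is regular. In rescaled coordinates, induction over these operations shows that each response converges boundedly almost everywhere to its flat-space value. Write $\gamma_0$ for the limiting response of $\Phi$. The Lindeberg central limit theorem shows that $\sqrt N(\Phi-\bar\Phi)$ has a Gaussian limit with variance $\rho(m)\int\gamma_0^2$.

**The response is nonzero.** Let $r_1,r_2$ be the rescaled distances to the endpoints. By rotation invariance, the flat response of a vertex state or degree is radial about that vertex. Therefore, for some functions $H_1,H_2$,

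$$\rho(m)\gamma_0=H_1(r_1)+H_2(r_2)+\sum_k\frac{\pi_k(t)}{f_k(t)}\sum_{j=1}^{k-1}f_j(r_1)f_{k-j}(r_2).$$

Suppose $\gamma_0=0$ almost everywhere. Taking the mixed distributional derivative on the strip $|r_1-r_2|<t<r_1+r_2$ gives

$$\sum_k\frac{\pi_k(t)}{f_k(t)}\sum_{j=1}^{k-1}f_j'(r_1)f_{k-j}'(r_2)=0.$$

The support of $f_j'$ is $[0,j]$ for $j\ge2$ and $\{1\}$ for $j=1$. By (7), there is a largest $k$ with $\pi_k(t)\ne0$. Put $i=\lfloor k/2\rfloor$, so that $(i,i)$ lies in the strip.

If $k=2i$, the only term surviving near $(i,i)$ is a nonzero multiple of $f_i'(r_1)f_i'(r_2)$. If $k=2i+1$, restrict further to $r_2>i$. The only surviving term is then a nonzero multiple of $f_i'(r_1)f_{i+1}'(r_2)$. Neither distribution vanishes on the region considered. This contradiction shows that the limiting variance is positive. □
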